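# Global Stability of a GA with Uniform Crossover and Mutation on Linear Fitness Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wright, Rowe, Poli and Stephens showed that, for linear fitness, the infinite population gene pool GA with proportional selection and mutation has a unique fixed point, which is locally stable. This paper removes the gene pool assumption and makes the stability global. The theorem holds for every nonnegative linear fitness function, every string length, every mutation rate in $(0,1/2)$, and every recombination operator that chooses the parent of each bit independently. These operators include two-parent uniform crossover and gene pool recombination, both at rate 1. For these two, we also bound the time to convergence from a random population on all such fitness functions. Finally, we show that applying gene pool recombination at a small rate can produce an unstable fixed point, even for ONEMAX plus a constant.

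## 1 Introduction

A basic question about a model of a genetic algorithm is whether its long-run behavior depends on the initial population. In the Vose infinite population model [12] with proportional selection and mutation alone, the Perron–Frobenius theorem shows that it does not. Recombination destroys this argument, and even a single-peak fitness function can then have two stable fixed points [15].

Linear fitness is the first case to settle. Wright, Rowe, Poli and Stephens [14] treated it for gene pool recombination, which puts the population in linkage equilibrium and so reduces the model to $\ell$ equations, where $\ell$ is the string length. Their main theorem (Theorem 14 of [14]) gives a unique, asymptotically stable fixed point. Their stability analysis is local, their time to convergence is for ONEMAX, and their evidence about two-parent crossover is empirical. With two parents there is no such reduction, since selection creates linkage disequilibrium and crossover removes only part of it.

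Several neighboring cases are understood. Without mutation, the average of a linear fitness function never decreases (Ewens [6], Vose and Wright [13]). Weak selection and weak epistasis can be treated by perturbation [3], [9]. Mahnig and Mühlenbein [8] studied mutation in the UMDA, which also enforces linkage equilibrium. Clayton and Evans [5] proved global stability for polynomial selection costs in a continuous-time limit with fast recombination and no back mutation. Baake and Baake [1] treated mutation, crossover and additive selection in continuous time. There additive selection preserves linkage equilibrium, so it corresponds to multiplicative fitness in a GA.

We prove uniqueness and global stability for all nonnegative linear fitness functions and all mutation rates in $(0,1/2)$, provided the parent of each bit is chosen independently. We know of no earlier theorem of this kind for two-parent uniform crossover without a restriction on the string length, the strength of selection or the mutation rate. We also extend the ONEMAX convergence time of [14], up to constant factors, to all these fitness functions and to uniform crossover. An example shows that the independence assumption cannot simply be dropped.

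The method is to treat the Walsh coefficients of a population as the coefficients of a polynomial. All three steps of the GA keep the zeros of this polynomial out of a product of half-planes, even when the strength of selection is complex. Estimates for weak selection can then be continued analytically to the actual fitness function.

The tools come from other areas. Zero-free regions of this type go back to Lee and Yang [7], and the closure properties in Lemma 3 are known [2], [4]. Deducing insensitivity to boundary conditions from the absence of zeros is an established method in statistical physics, and our use of it is closest to that of Regts [11]. Trees of ancestors were used to analyze crossover in [10].

All proofs are collected in the appendix.

## 2 Notation

We write the bits 1 and 0 as $+1$ and $-1$, so the search space is $\Omega=\{-1,1\}^\ell$. The letters $S,T$ denote sets of positions, and $y^S=\prod_{i\in S}y_i$. A population is a probability vector $x$ indexed by $\Omega$, and $\Lambda$ is the simplex of all populations.

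The *Walsh coefficients* of a real or complex vector $x$ are
$$\widehat x_S=\sum_{\sigma\in\Omega}x_\sigma\sigma^S .$$
They differ from those of [14] by the factor $(-1)^{|S|}2^{\ell/2}$. For a population, $\widehat x_\emptyset=1$ and $|\widehat x_S|\le 1$. We call $\widehat x_{\{i\}}$ the *mean* at position $i$. The schema that fixes $\sigma_i=\tau_i$ for $i\in T$ has order $|T|$ and frequency
$$2^{-|T|}\sum_{S\subseteq T}\tau^S\,\widehat x_S. \tag{1}$$

For $m\in[-1,1]^\ell$, let $\pi_m$ be the population in linkage equilibrium with means $m_i$. Its Walsh coefficients are $m^S$. The random population is $\pi_0$.

After rescaling, and interchanging the alleles at some positions, every nonnegative linear fitness function that is not identically zero has the form
$$f(\sigma)=1+\sum_i\beta_i\sigma_i,\qquad \beta_i\ge0,\qquad B:=\sum_i\beta_i\le1. \tag{2}$$
This is the class considered in [14]. ONEMAX has $\beta_i=1/\ell$.

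The mutation rate satisfies $0<\mu<1/2$ throughout, and $\rho=1-2\mu$. The open right half of the complex plane is $\mathbb H$.

## 3 Substitutes for Linkage Equilibrium

A two-parent GA does not stay in linkage equilibrium. This section describes two classes that it does preserve.

**Definition 1** *For $0\le a\le1$, $\mathcal K_a$ is the convex hull of $\{\pi_m: m\in[-a,1]^\ell\}$.*

Since $\pi_m$ is affine in each $m_i$, the set $\mathcal K_a$ is the convex hull of the $2^\ell$ linearly independent vectors $\pi_m$ with $m\in\{-a,1\}^\ell$. Hence $\mathcal K_1=\Lambda$, $\bigcap_{a>0}\mathcal K_a=\mathcal K_0$, and $\mathcal K_0$ has nonempty interior in $\Lambda$. On $\mathcal K_0$, all Walsh coefficients lie in $[0,1]$.

**Definition 2** *A complex polynomial $Q(y_1,\dots,y_\ell)$ has the* **half-plane property** *if $Q(0)=1$ and $Q$ has no zero in $\mathbb H^\ell$. The class $\mathcal H$ consists of the complex vectors $x$ for which*
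$$H_x(y)=\sum_S\widehat x_S\,y^S=\sum_\sigma x_\sigma\prod_i(1+y_i\sigma_i)$$
*has this property.*

For example, $H_{\pi_m}=\prod_i(1+m_iy_i)$, so $\pi_m\in\mathcal H$ for $m\in[0,1]^\ell$.

**Lemma 3** *Let $Q$ have the half-plane property.*

*(a) If all variables except $y_i$ are fixed in $\mathbb H$, then $Q=A\prod_r(1+a_ry_i)$ with $A\ne0$ and $\operatorname{Re}a_r\ge0$.*

*(b) If all $c_i\ge0$, then $Q(c_1y_1,\dots,c_\ell y_\ell)$ has the property.*

*(c) The property survives the deletion of all monomials divisible by the square of a variable.*

*(d) $|Q|\ge1$ on $[0,\infty)^\ell$.*

The next lemma carries an estimate from small values of a parameter to the value 1.

**Lemma 4** *Let $p,q:\mathbb H\to\mathcal H$ be holomorphic, with $p(1),q(1)\in\Lambda$. Let $0<a\le1/2$ and $\epsilon>0$. Suppose that $|\widehat p_S(\lambda)-\widehat q_S(\lambda)|\le\epsilon$ whenever $|S|\le n$ and $a/2\le\lambda\le a$. Then the frequencies of any order $n$ schema in $p(1)$ and $q(1)$ differ by at most $5^n\epsilon^{a/5}$.*

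## 4 The Model in the Walsh Basis

One generation applies selection $\mathcal F$, mutation $\mathcal U$ and recombination $\mathcal M$. Thus $\mathcal G=\mathcal M\circ\mathcal U\circ\mathcal F$. Its domain is $\Lambda_f=\{x\in\Lambda:f^Tx>0\}$, which is all of $\Lambda$ if $B<1$.

### 4.1 Proportional selection

Let $f_\lambda=1+\lambda\sum_i\beta_i\sigma_i$ and $\mathcal F_\lambda(x)_\sigma=f_\lambda(\sigma)x_\sigma/f_\lambda^Tx$. Then $\mathcal F=\mathcal F_1$, and
$$\widehat{\mathcal F_\lambda(x)}_S=\frac{\widehat x_S+\lambda\sum_i\beta_i\widehat x_{S\triangle\{i\}}}{1+\lambda\sum_i\beta_i\widehat x_{\{i\}}}. \tag{3}$$

**Lemma 5** *(a) If $0<\lambda\le1$, $x\in\mathcal K_a$ and $f_\lambda^Tx>0$, then $\mathcal F_\lambda(x)\in\mathcal K_a$.*

*(b) If $\lambda\in\mathbb H$ and $x\in\mathcal H$, then $f_\lambda^Tx\ne0$ and $\mathcal F_\lambda(x)\in\mathcal H$.*

### 4.2 Mutation

Mutation flips each bit independently with probability $\mu$. It is linear, and $\widehat{\mathcal U(x)}_S=\rho^{|S|}\widehat x_S$.

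**Lemma 6** *$\mathcal U$ maps $\mathcal K_a$ into $\mathcal K_{\rho a}$, and $\mathcal H$ into $\mathcal H$.*

### 4.3 Bitwise recombination

Draw $k$ parents independently from populations $x^1,\dots,x^k$. Copy position $i$ of the child from parent $r(i)$, where the random assignment $r(\cdot)$ is independent of the parents. With $S_r=\{i\in S:r(i)=r\}$, the distribution of the child is given by
$$\widehat{\mathcal M(x^1,\dots,x^k)}_S=\mathbb E\prod_r\widehat{x^r}_{S_r}. \tag{4}$$
This formula is multilinear, and it also defines $\mathcal M$ on complex vectors. The GA uses $\mathcal M(x)=\mathcal M(x,\dots,x)$.

**Definition 7** *Recombination is* **bitwise** *if $r(1),\dots,r(\ell)$ are independent. It is* **$\delta$-separating**, *where $0<\delta\le1$, if $\Pr(r(i)\ne r(j))\ge\delta$ for all $i\ne j$.*

Uniform crossover at rate 1 is bitwise, with $k=2$ and $\delta=1/2$. Gene pool recombination is bitwise, with $k=\ell$, $r(i)=i$ and $\delta=1$. Biased and multi-parent uniform crossover are also bitwise.

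**Lemma 8** *If $x^1,\dots,x^k\in\mathcal K_a$, then $\mathcal M(x^1,\dots,x^k)\in\mathcal K_a$. For bitwise recombination, the same holds with $\mathcal H$ in place of $\mathcal K_a$.*

**Remark:** The order of the steps in [14] is $\mathcal G'=\mathcal U\circ\mathcal F\circ\mathcal M$. We have $(\mathcal G')^{t+1}=\mathcal U\circ\mathcal F\circ\mathcal G^t\circ\mathcal M$. The fixed points of the two maps correspond, and their differentials there have the same nonzero eigenvalues. So Theorems 10 and 14 below hold for both orders. Starting from $\pi_0$, the two orders also give the same allele frequencies in every generation.

## 5 Linear Fitness and Global Stability

Lemmas 5, 6 and 8 give $\mathcal G^t(\Lambda_f)\subseteq\mathcal K_{\rho^t}$, so every orbit approaches $\mathcal K_0$. Within $\mathcal K_0$, the initial population is forgotten at a rate independent of the string length.

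**Lemma 9** *Let fitness have the form (2) and let recombination be bitwise. If $x,x'\in\mathcal K_0$, then the frequencies of any order $n$ schema in $\mathcal G^t(x)$ and $\mathcal G^t(x')$ differ by at most $6^ne^{-\mu^2t/15}$.*

**Theorem 10** *Let fitness have the form (2), let $0<\mu<1/2$, and let recombination be bitwise. Then $\mathcal G$ has exactly one fixed point $x^*$, and $\mathcal G^t(x)\to x^*$ uniformly over $x\in\Lambda_f$. Every eigenvalue of the differential of $\mathcal G$ at $x^*$, on the tangent space of $\Lambda$, has modulus at most $e^{-\mu^2/30}$.*

The same proof covers some nonlinear fitness functions, including power scaling $f^d$ by a positive integer $d$.

**Corollary 11** *Theorem 10 holds for any product of $d$ functions of the form (2), with $\mu^2/d$ in place of $\mu^2$.*

### 5.1 Time to convergence

Put
$$\nu=\mu+\min_i\beta_i .$$
For separating recombination and a random initial population, the rate $\mu^2$ in Lemma 9 improves to order $\nu$. We first show this for weak selection, by a quasi-linkage equilibrium argument in the spirit of [9] with constants independent of $\ell$.

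**Lemma 12** *For each $\delta$ there are $b\in(0,1/10]$ and $c,C>0$ with the following property. If recombination is $\delta$-separating and $B\le b$, then $x(t)=\mathcal G^t(\pi_0)$ satisfies*
$$|\widehat x_S(t)-\widehat x_S(t')|\le C|S|^3e^{-c\nu t}\qquad\text{for all }t'\ge t .$$

Lemma 4 then removes the restriction on $B$.

**Theorem 13** *Under the assumptions of Theorem 10, let recombination also be $\delta$-separating. Then the frequencies of any order $n$ schema in $\mathcal G^t(\pi_0)$ and $x^*$ differ by at most $C\,6^ne^{-c\nu t}$, where $c,C>0$ depend only on $\delta$.*

Thus, for uniform crossover and gene pool recombination, all allele frequencies are within $\epsilon\le1/2$ of their limits after $O(\nu^{-1}\ln(1/\epsilon))$ generations. For ONEMAX with $\mu=\alpha/\ell$, this is $O(\ell\ln(1/\epsilon)/(1+\alpha))$, the order found in [14] for the gene pool GA. In that case the error is multiplied by exactly $(1-2\mu)(1-1/\ell)$ in each generation, so the rate $\nu$ cannot in general be improved by more than a constant factor.

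### 5.2 Recombination rates below one

Suppose that a fraction $\chi$ of the children come from gene pool recombination and the rest are copied from one parent. Then $\mathcal M(y)=(1-\chi)y+\chi\pi_{m(y)}$, where $m(y)$ is the vector of means of $y$. Theorem 10 covers both $\chi=0$ and $\chi=1$. Its conclusion can fail in between.

**Theorem 14** *For infinitely many $\ell$ there are positive rates $\mu,\chi=O(\ell^{-2})$, and a fitness function equal to ONEMAX plus a positive constant of order $\ell^2$, such that the differential of $\mathcal G$ at some fixed point has an eigenvalue of modulus greater than 1.*

## 6 Discussion and Conclusion

For linear fitness, the unique stable fixed point found in [14] does not depend on the gene pool simplification. It exists, and attracts every population of positive average fitness, under any bitwise recombination. From a random population, uniform crossover and gene pool recombination obey the same bound on the time to convergence, up to a constant factor.

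All of these results concern infinite populations. They do not cover one-point crossover, or two-parent uniform crossover applied at a rate strictly between 0 and 1. Theorem 14 shows that a proof for those operators must use more than the general form (4).

## 7 Appendix

We begin with a version of the classical two-constants theorem.

**Lemma 15** *Let $\phi$ be holomorphic on $\mathbb H$ with $|\phi|\le1$. If $0<a\le1/2$, $\epsilon>0$ and $|\phi|\le\epsilon$ on $I=[a/2,a]$, then $|\phi(1)|\le\epsilon^{a/5}$.*

**Proof.** We may assume $\epsilon<1$. The function
$$h(\lambda)=\int_I\ln\left|\frac{\lambda+s}{\lambda-s}\right|\frac{ds}{s}$$
is continuous on the closed half-plane and harmonic on $\mathbb H\setminus I$. It vanishes on the imaginary axis and at infinity. On $I$ it is at most $\int_0^\infty\ln\left|\frac{1+s}{1-s}\right|\frac{ds}s=\pi^2/2<5$.

The subharmonic function $\ln|\phi|+\frac h5\ln\frac1\epsilon$ therefore has nonpositive upper limits on the whole boundary of $\mathbb H\setminus I$. By the maximum principle it is nonpositive at 1. Finally, $h(1)\ge\int_I2\,ds=a$. □

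**Proof of Lemma 3:** Let $y_i\downarrow0$. By Hurwitz's theorem, $Q|_{y_i=0}$ is either identically zero or has no zero in $\mathbb H^{\ell-1}$. Its constant term is 1, so it has no zero there. This gives the factorization in (a) with $A\ne0$. If $\operatorname{Re}a_r<0$, then $y_i=-1/a_r$ would be a root in $\mathbb H$. This proves (a).

We have just seen that setting a variable to zero preserves the property. So does scaling a variable by a positive number, and (b) follows.

Deleting the monomials divisible by $y_i^2$ turns the expression in (a) into $A(1+y_i\sum_ra_r)$, which is nonzero for $y_i\in\mathbb H$. Doing this for each $i$ in turn proves (c).

Each $|1+a_ry_i|$ is nondecreasing for real $y_i>0$. So $|Q|$ is nondecreasing in each variable on $(0,\infty)^\ell$, and (d) follows by continuity. □

**Proof of Lemma 4:** Let $1\le|S|\le n$ and put $h_S(x)=\sum_{R\subseteq S}\widehat x_R$. This is the value of $H_x$ at the indicator vector of $S$, so $|h_S|\ge1$ on $\mathcal H$ by Lemma 3(d). Hence
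$$\phi(\lambda)=2^{-|S|}\left(\frac1{h_S(p(\lambda))}-\frac1{h_S(q(\lambda))}\right)$$
satisfies the assumptions of Lemma 15. Since $|h_S|\le2^{|S|}$ on $\Lambda$,
$$|h_S(p(1))-h_S(q(1))|\le8^{|S|}\epsilon^{a/5}.$$
Inclusion–exclusion gives $|\widehat p_S(1)-\widehat q_S(1)|\le9^{|S|}\epsilon^{a/5}$. By (1), the schema frequencies differ by at most $2^{-n}10^n\epsilon^{a/5}$. □

**Proof of Lemma 5:** For (a), write $f_\lambda=(1-\lambda B)+\lambda\sum_i\beta_i(1+\sigma_i)$. Multiplying $\pi_m$ pointwise by $1+\sigma_i$ gives $(1+m_i)\pi_{m'}$, where $m'$ is $m$ with $m_i$ replaced by 1. So the pointwise product $f_\lambda x$ is a nonnegative combination of members of $\mathcal K_a$.

For (b), fix $y\in\mathbb H^\ell$. For each $i$, Lemma 3(a) gives $H_x=A_i(1+a_iy_i)$ with $\operatorname{Re}a_i\ge0$. Since $\sigma_i(1+y_i\sigma_i)=\sigma_i+y_i$, the polynomial of the vector $\sigma_ix$ is $A_i(a_i+y_i)$. Therefore
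$$\frac{H_{f_\lambda x}(y)}{\lambda H_x(y)}=\frac1\lambda+\sum_i\beta_i\frac{a_i+y_i}{1+a_iy_i}.$$
Moreover,
$$\operatorname{Re}\frac{a_i+y_i}{1+a_iy_i}=\frac{(1+|y_i|^2)\operatorname{Re}a_i+(1+|a_i|^2)\operatorname{Re}y_i}{|1+a_iy_i|^2}>0.$$
So the first quotient has real part at least $\operatorname{Re}(1/\lambda)>0$, and $H_{f_\lambda x}(y)\ne0$. Letting $y\to0$ gives $\operatorname{Re}(f_\lambda^Tx/\lambda)\ge\operatorname{Re}(1/\lambda)$, so $f_\lambda^Tx\ne0$. □

**Proof of Lemma 6:** We have $\mathcal U(\pi_m)=\pi_{\rho m}$ and $H_{\mathcal U(x)}(y)=H_x(\rho y)$. □

**Proof of Lemma 8:** By multilinearity, it is enough to prove the first claim for a fixed assignment and for parents $\pi_{m^r}$ with $m^r\in[-a,1]^\ell$. The child then has distribution $\pi_m$ with $m_i=m_i^{r(i)}$.

For the second claim, let $\alpha_{ir}=\Pr(r(i)=r)$. By (4) and independence, the polynomial of the child is obtained from
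$$\prod_rH_{x^r}(\alpha_{1r}y_1,\dots,\alpha_{\ell r}y_\ell)$$
by deleting all monomials divisible by a square. Apply Lemma 3(b) and (c). □

**Proof of Lemma 9:** The populations $x,x'$ need not belong to $\mathcal H$, so we decompose them over trees of ancestors. Let $\mathcal P_0$ be the set of constant functions $\lambda\mapsto\pi_m$ with $m\in[0,1]^\ell$. Let $\mathcal P_{t+1}$ be the set of functions
$$\lambda\mapsto\mathcal M\big(\mathcal U\mathcal F_\lambda\,p^1(\lambda),\dots,\mathcal U\mathcal F_\lambda\,p^k(\lambda)\big),\qquad p^1,\dots,p^k\in\mathcal P_t .$$
By Lemmas 5, 6 and 8, every $p\in\mathcal P_t$ is a holomorphic map $\mathbb H\to\mathcal H$, and $p(\lambda)\in\mathcal K_0$ for $0<\lambda\le1$.

Selection sends a convex combination of members of $\mathcal K_0$ to a convex combination of their images, reweighted by average fitness. Mutation is linear and recombination is multilinear. By induction, $\mathcal G^t(\mathcal K_0)$ lies in the convex hull of $\{p(1):p\in\mathcal P_t\}$. It therefore suffices to compare $p(1)$ and $q(1)$ for $p,q\in\mathcal P_t$.

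On $\mathcal K_0$, use the distance
$$\operatorname{dist}(x,x')=\max_{S\ne\emptyset}\frac{|\widehat x_S-\widehat x'_S|}{|S|}\le1.$$
Let $0<\lambda\le1$. In (3), the denominator is at least 1 and the quotient is at most 1. If the argument moves a distance $\eta$, the numerator changes by at most $(|S|+\lambda(|S|+1))\eta$ and the denominator by at most $\lambda\eta$. So $\mathcal F_\lambda$ expands distances by at most $1+3\lambda$.

Mutation contracts distances by the factor $\rho$. By (4) and $\sum_r|S_r|=|S|$, the distance between two children is at most the largest distance between corresponding parents.

For $\lambda\le\mu/3$ we have $\rho(1+3\lambda)\le e^{-\mu}$, so $\operatorname{dist}(p(\lambda),q(\lambda))\le e^{-\mu t}$. Lemma 4 with $a=\mu/3$ and $\epsilon=ne^{-\mu t}$ gives the bound $5^nn^{\mu/15}e^{-\mu^2t/15}\le6^ne^{-\mu^2t/15}$. □

**Proof of Theorem 10:** The set $X=\mathcal U(\Lambda)$ is compact and consists of strictly positive vectors. By (4), $\mathcal U$ and $\mathcal M$ commute, so $\mathcal G(\Lambda_f)\subseteq X\subseteq\Lambda_f$. The compact sets $\mathcal G^t(X)$ decrease to a nonempty set $A$, and compactness gives $\mathcal G(A)=A$.

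Since $\mathcal G^t(X)\subseteq\mathcal K_{\rho^t}$, we have $A\subseteq\mathcal K_0$. As $A=\mathcal G^t(A)$ for every $t$, Lemma 9 with $n=\ell$ shows that $A$ is a single point $x^*$. The diameters of the sets $\mathcal G^t(X)$ therefore tend to zero. This proves uniqueness and uniform convergence.

Uniform convergence and continuity make $x^*$ Lyapunov stable. Since $x^*$ is interior to $\Lambda$, the standard linear instability theorem shows that the differential $J$ at $x^*$ has spectral radius at most 1.

Fix $\theta>1$ and choose a norm with $\|J\|<\theta$. All orbits from a small enough ball about $x^*$ stay in a region where the differential has norm at most $\theta$. By the chain rule, the second derivative of $\mathcal G^t$ on that ball is $O(\sum_{j<t}\theta^{t-1-j}\theta^{2j})=O(\theta^{2t})$.

Let $v\in\mathcal K_0-x^*$ and $h=e^{-\mu^2t/30}$. Then $x^*+hv\in\mathcal K_0$, so Lemma 9 gives $\|\mathcal G^t(x^*+hv)-x^*\|=O(h^2)$. Taylor's theorem now gives $\|J^tv\|=O(h\theta^{2t})$ as $t\to\infty$. These vectors $v$ span the tangent space, so the spectral radius is at most $\theta^2e^{-\mu^2/30}$. Let $\theta\downarrow1$. □

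**Proof of Corollary 11:** Selection by a product is the composition of the selections by its factors. Insert the same parameter $\lambda$ in each factor and apply Lemma 5 to each in turn. In the proof of Lemma 9, $1+3\lambda$ becomes $(1+3\lambda)^d$, so we take $a=\mu/(3d)$. Nothing else changes. □

**Proof of Lemma 12:** Assume $B\le b\le\delta/10$. All populations in this proof lie in $\mathcal K_0$. For a population $x$ with means $m_i$, write $n=|S|$ and put
$$Z=1+\sum_i\beta_im_i,\qquad u_i=\frac{\beta_i(1-m_i^2)}Z,\qquad u=\max_iu_i,$$
$$D_S=\widehat x_S-m^S,\qquad \Delta=\max_{n\ge2}\frac{|D_S|}{n(n-1)} .$$
Then $1\le Z\le2$, $u\le 1$ and $\Delta\le1$. Also $D_S=0$ for $n\le1$.

*Step 1: the means.* Suppose the conditional probability of $\sigma_i=-1$, given all other positions, is always at most $q\le1/2$. This condition is linear in the population and passes to marginals. It is therefore preserved by recombination and by mutation at other positions.

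Selection multiplies the conditional odds of $\sigma_i=+1$ by at least $1+\beta_i$. So it improves the bound to $q/(1+\beta_i/2)\le(1-\beta_i/3)q$. Mutation at $i$ replaces a bound $q$ by $\mu+\rho q$.

Put $g_i=2\mu+\rho\beta_i/3$, so that $g_i\ge(\mu+\beta_i)/3$. Solving the recurrence from $q=1/2$ gives
$$m_i(t)\ge\left(1-\frac{2\mu}{g_i}\right)\left(1-(1-g_i)^t\right).$$
It follows that, for $t\ge1$,
$$u_i(t)\le2\beta_i\left(\frac{2\mu}{g_i}+e^{-\beta_it/3}\right)\le12\mu+\frac3t. \tag{5}$$
Now let $t\ge3/\nu$, so that $(1-g_i)^t\le1/2$. Either $2\mu\ge g_i/2$, or else $\rho\beta_i\ge3g_i/2$ and $m_i(t)\ge1/4$. In both cases
$$\rho\left(1-\tfrac12\beta_im_i(t)\right)\le1-\nu/16. \tag{6}$$

*Step 2: the disequilibria.* A tilde marks values after selection. Equation (3) can be written
$$\widehat{\mathcal F(x)}_S=m^S+\sum_{i\in S}u_im^{S\setminus\{i\}}+L_S,\qquad L_S=\frac{D_S+\sum_i\beta_iD_{S\triangle\{i\}}}{Z}.$$
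Let $v_i=m_i+u_i$. These are the means of $\mathcal F(\pi_m)$, so they lie in $[0,1]$. Then $\widetilde m_i=v_i+L_{\{i\}}$. Expanding $v^S$ and telescoping $\widetilde m^S-v^S$ gives
$$\widetilde D_S=L_S-\sum_{i<j}u_iu_j\prod_{h<j,\ h\ne i}m_h\prod_{h>j}v_h-\sum_iL_{\{i\}}\prod_{h<i}\widetilde m_h\prod_{h>i}v_h, \tag{7}$$
where all indices range over $S$. We have $|L_{\{i\}}|\le2B\Delta$, and $|L_S|\le(1+3B)n(n-1)\Delta$ for $n\ge2$. Hence $\widetilde\Delta\le(1+5B)\Delta+u$.

Mutation multiplies $m_i$ by $\rho$ and $D_S$ by $\rho^n$. Recombination preserves the means. With $n_r=|S_r|$, separation gives
$$\mathbb E\sum_rn_r(n_r-1)\le(1-\delta)n(n-1). \tag{8}$$
Since $|\prod_r\widehat x_{S_r}-m^S|\le\sum_r|D_{S_r}|$, recombination multiplies $\Delta$ by at most $1-\delta$. Altogether,
$$\Delta(t+1)\le(1-\delta/2)\Delta(t)+u(t),\qquad\Delta(0)=0.$$
Sum this recurrence, split the sum at $t/2$, and use (5) on the later half. This bounds $\Delta(t)$ by a multiple of $\mu+1/t$ depending only on $\delta$. So there is $C_1=C_1(\delta)$ such that
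$$u,\ \Delta,\ \widetilde\Delta\ \le\ \eta:=\min(1,C_1\nu)\qquad\text{at all times }t\ge3/\nu .$$

*Step 3: two populations.* Let $x,x'$ be points of the orbit at times at least $3/\nu$. Put
$$d_1=\max_i|m_i-m_i'|,\qquad d_2=\max_{n\ge2}\frac{|D_S-D'_S|}{w_n},\qquad w_n=n^2(n-1).$$
The constants implied by $O(\cdot)$ in this step are absolute. We have $|Z-Z'|\le Bd_1$ and
$$v_i-v_i'=\left(1-\frac{\beta_i(m_i+m_i')}Z\right)(m_i-m_i')+u_i'\,\frac{Z'-Z}Z .$$
Also $|L_{\{i\}}-L'_{\{i\}}|\le4Bd_2+2B^2\eta d_1$. Therefore
$$|\widetilde m_i-\widetilde m_i'|\le\left(1-\tfrac12\beta_im_i\right)d_1+O(B\eta d_1+Bd_2). \tag{9}$$

Next compare (7) for $x$ and $x'$, changing one factor at a time.

- Since $w_{n+1}\le5w_n$, the first term changes by at most $w_n\big((1+5B)d_2+O(\eta d_1)\big)$.
- Each product in the double sum has $n$ factors in $[0,1]$, two of which are at most $\eta$. Each factor changes by $O(d_1)$. So this sum changes by $O(w_n\eta d_1)$.
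- By (9) and the bounds on $L_{\{i\}}$, the last sum changes by $O(w_n(Bd_2+\eta d_1))$.

Thus $\widetilde d_2\le(1+O(B))d_2+O(\eta d_1)$.

Mutation multiplies $d_1$ by $\rho$ and does not increase $d_2$ or $\Delta$. For recombination, let $x,x'$ now denote its inputs. Put $\Pi_r=\prod_{j<r}\widehat x_{S_j}\prod_{j>r}\widehat x'_{S_j}$, and let $\Pi_r^0$ be the same product for $\pi_m,\pi_{m'}$. By telescoping, the two new values of $D_S$ differ by
$$\mathbb E\sum_r\Big[(D_{S_r}-D'_{S_r})\Pi_r+\big(m^{S_r}-(m')^{S_r}\big)(\Pi_r-\Pi_r^0)\Big].$$
Here $|\Pi_r|\le1$ and $|\Pi_r-\Pi_r^0|\le n(n-1)\eta$. By (8), the difference has modulus at most $w_n((1-\delta)d_2+\eta d_1)$.

Combining these estimates with (6), one whole generation gives
$$d_1^{\rm new}\le(1-\nu/16+C_0b\eta)d_1+C_0b\,d_2,\qquad d_2^{\rm new}\le(1-\delta+C_0b)d_2+C_0\eta\,d_1,$$
where $C_0$ is absolute. Choose $b=b(\delta)$ so small that $C_0C_1(b+\sqrt b)\le1/32$ and $C_0(b+\sqrt b)\le\delta/2$. Then $V=d_1+\sqrt b\,d_2$ satisfies
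$$V^{\rm new}\le\max(1-\nu/32,\ 1-\delta/2)\,V\le(1-\delta\nu/32)V.$$

Apply this to the pairs $x(j),x(j+t'-t)$, starting at $j=\lceil3/\nu\rceil$, where $V\le2$. Since $|\widehat x_S-\widehat x'_S|\le nd_1+n^3d_2$, the lemma follows for $t\ge3/\nu$. Enlarging $C$ covers smaller $t$. □

**Proof of Theorem 13:** Let $p_t(\lambda)=(\mathcal M\circ\mathcal U\circ\mathcal F_\lambda)^t(\pi_0)$. This is a holomorphic map $\mathbb H\to\mathcal H$. For $b/2\le\lambda\le b$, Lemma 12 applies to $f_\lambda$, and $\mu+\lambda\min_i\beta_i\ge b\nu/2$. By Lemma 4, for $t'\ge t$ the frequencies of an order $n$ schema in $p_t(1)$ and $p_{t'}(1)$ differ by at most
$$5^n\left(Cn^3e^{-cb\nu t/2}\right)^{b/5}.$$
Let $t'\to\infty$, use Theorem 10, and rename the constants. □

**Proof of Theorem 14:** Fix a large $\kappa$ and let $\ell\to\infty$. Implied constants may depend on $\kappa$. Put
$$s=\frac\kappa{\ell^2},\qquad\xi_i=\sigma_i-\frac12,\qquad f=1+s\sum_i\xi_i,\qquad\rho=\frac1{1+3s/2},$$
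$$a=\frac{9\kappa}{400},\qquad m=\frac12-\frac a\ell .$$
Up to scaling, $f$ is ONEMAX plus a constant of order $\ell^2$, and $\mu=O(\ell^{-2})$. In this proof, $\pi_m$ has all means equal to the number $m$. Let $U$ be the mutation matrix, and put
$$L=U\operatorname{diag}(f),\qquad W=f^T\pi_m=1-sa,\qquad Z_t(m)=\mathbf 1^TL^t\pi_m,$$
$$Y_t=\frac{Z_t(m)}{W^t},\qquad\Phi_t=\frac{Z_t'(m)}{\ell Z_t(m)} .$$

*Step 1: limits of $Y_t$ and $\Phi_t$.* Consider the one-position matrix $P=U_1\operatorname{diag}(1+s\xi)$, where $U_1$ is mutation of one bit. The choice of $\rho$ gives $P\pi_{1/2}=\pi_{1/2}$. Using $\xi^2=\frac34-\xi$, induction shows that the row vector $\mathbf 1^TP^t$ equals $1+c_t\xi$, where
$$c_0=0,\qquad c_{t+1}=s+\rho\left(1-s-\tfrac34s^2\right)c_t .$$
So $c_t\to c(\tau):=\frac25(1-e^{-5\tau/2})$ when $st\to\tau$.

Give a one-position path $\sigma(0),\dots,\sigma(t)$ the probability $\pi_{1/2}(\sigma(0))\prod_{j<t}P_{\sigma(j+1),\sigma(j)}$. Take $\ell$ independent paths, and let $\bar\xi(j)$ be their average value of $\xi$ at time $j$. It has mean $\frac34c_{t-j}$ and variance at most $1/\ell$. On $\Omega$ we have
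$$\frac{\pi_m}{\pi_{1/2}}=\prod_i\left(1+\tfrac43\left(m-\tfrac12\right)\xi_i\right),\qquad\ln\frac f{\prod_i(1+s\xi_i)}=-\frac{\kappa s}2\bar\xi^{\,2}+O(s/\ell).$$
Consequently
$$Z_t(m)=\mathbb E\exp\left(-\frac{4a}3\bar\xi(0)-\frac{\kappa s}2\sum_{j<t}\bar\xi(j)^2+O\!\left(\frac{1+st}\ell\right)\right). \tag{10}$$
The exact expression for $Z_t'(m)/\ell$ has the additional factor $\ell^{-1}\partial_m\ln\pi_m=\frac43\bar\xi(0)+O(1/\ell)$ inside the expectation. In particular, $\Phi_t$ is uniformly bounded. When $st\to\tau$, the exponent in (10) is bounded and converges in probability. Using $c'=1-\frac52c$, we obtain
$$\Phi_t\to c(\tau),\qquad Y_t\to e^{\kappa g(\tau)},\qquad g(\tau)=\frac9{32}\int_0^\tau c(\omega)\left(\frac15-c(\omega)\right)d\omega . \tag{11}$$
The function $g$ has a unique maximum at $\tau_*=\frac25\ln2$. There $c(\tau_*)=1/5$ and $g(\tau_*)>0$. Its slope tends to $-9/400$ at infinity.

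*Step 2: a uniform tail bound.* Insert $\bar\xi^{\,2}\ge\frac35\bar\xi-\frac9{100}$ in (10). With $\epsilon=3\kappa/(10\ell)$ and $P_\epsilon=P\operatorname{diag}(e^{-\epsilon s\xi})$, independence gives
$$Z_t(m)\le O(1)\,e^{st(9\kappa/200+O(1/\ell))}\left(\mathbf 1^TP_\epsilon^t\pi_{1/2}\right)^\ell .$$
The matrix $(P_\epsilon-I)/s$ extends analytically to $(s,\epsilon)=(0,0)$, where its off-diagonal entries equal $3/4$. Its leading eigenvalue $\gamma(s,\epsilon)$ and normalized right eigenvector are therefore analytic near the origin. At $\epsilon=0$ they equal $0$ and $\pi_{1/2}$.

The left eigenvector at the origin is $1+\frac25\xi$, so $\partial_\epsilon\gamma(0,0)=-\frac25\cdot\frac34=-\frac3{10}$. Thus $\ell\gamma\to-9\kappa/100$. Comparing $\pi_{1/2}$ entrywise with the right eigenvector gives $\mathbf 1^TP_\epsilon^t\pi_{1/2}\le(1+O(1/\ell))(1+s\gamma)^t$. Since $\frac9{200}-\frac9{100}+\frac9{400}<-\frac1{50}$, for all large $\ell$ and all $t$,
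$$Y_t\le O(1)\,e^{-\kappa st/50}. \tag{12}$$
As $\pi_m$ is strictly positive, (12) also shows that $L/W$ has spectral radius less than 1.

*Step 3: a fixed point.* The sum $\sum_t\chi(1-\chi)^tY_t$ is continuous in $\chi$ and vanishes at $\chi=0$. By (11) and (12), its value at $\chi=s$ tends to $\int_0^\infty e^{-\tau+\kappa g(\tau)}d\tau$, which exceeds 1 for large $\kappa$. Choose $\chi\in(0,s)$ so that the sum is 1, and let $K$ be a random integer with $\Pr(K=t)=\chi(1-\chi)^tY_t$.

Put $A=(1-\chi)L/W$ and $x=\chi(I-A)^{-1}\pi_m$. Then $x$ is a population, it is symmetric in the positions, and
$$x=\chi\pi_m+Ax .$$
Summing coordinates gives $f^Tx=W$. So $x$ has means $m$, and $Ax=(1-\chi)y$ with $y=\mathcal U\mathcal F(x)$. The displayed equation then shows that $y$ has means $m$. Hence $\mathcal G(x)=x$.

*Step 4: an equation for eigenvalues.* Let $\pi'=d\pi_m/dm$, which has coordinate sum 0 and means 1. For $|z|>1$, define the symmetric vector $v$ by
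$$zv=Av-\frac{s\ell}WAx+\chi z\pi'. \tag{13}$$
Suppose $\mathbf 1^Tv=0$. Summing coordinates in (13) gives $f^Tv=s\ell$, so $v$ has means 1 and is nonzero.

The differential of $\mathcal U\mathcal F$ at $x$ sends $v$ to $w=Lv/W-(f^Tv)Lx/W^2$. So (13) says $zv=(1-\chi)w+\chi z\pi'$, and taking means shows that $w$ has means $z$. The right side is therefore the image of $v$ under the differential of $\mathcal G$. Thus $z$ is an eigenvalue whenever $\mathbf 1^Tv=0$.

Expand $(zI-A)^{-1}$ in powers of $A$. Since $\chi\mathbf 1^TA^t\pi'=\ell\,\Phi_t\Pr(K=t)$ and $\mathbf 1^TA^{t+1}x=\Pr(K>t)$,
$$\frac{\mathbf 1^Tv}\ell=\mathbb E\left[\Phi_Kz^{-K}-\frac sW\cdot\frac{1-z^{-K}}{z-1}\right]. \tag{14}$$

*Step 5: a root with $|z|>1$.* Write $z=e^{s\zeta}$ with $\zeta\in\mathbb H$. Pass to a subsequence of $\ell$ on which $\chi/s$ tends to some $\theta\in[0,1]$. By (11), (12) and dominated convergence, (14) converges locally uniformly on $\mathbb H$ to
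$$\Psi_\kappa(\zeta)=\mathbb E\left[c(\tau)e^{-\zeta\tau}-\frac{1-e^{-\zeta\tau}}\zeta\right],$$
where $\tau$ has density proportional to $e^{-\theta\tau+\kappa g(\tau)}$. As $\kappa\to\infty$, this density concentrates at $\tau_*$, uniformly in $\theta\in[0,1]$. So $\Psi_\kappa$ converges locally uniformly to
$$\Psi(\zeta)=\frac{e^{-\zeta\tau_*}}\zeta\left(1+\frac\zeta5-e^{\zeta\tau_*}\right).$$

The entire function $1+\zeta/5-e^{\zeta\tau_*}$ has order 1 and is not a polynomial times an exponential. By Hadamard's factorization theorem it has infinitely many zeros. A zero with $|\zeta|>10$ satisfies $|e^{\zeta\tau_*}|>1$, so it lies in $\mathbb H$.

By Hurwitz's theorem, $\Psi_\kappa$ has a zero in $\mathbb H$, and is not identically zero, for some large $\kappa$. Fix this $\kappa$. A second application of Hurwitz's theorem shows that (14) vanishes at some $|z|>1$ for all large $\ell$ in the subsequence. □
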